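# On the Length of Compressed Fair Representations: A Rate Constraint Can Force Exponentially Many Irrelevant Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation $Y$ of data $X$ for a task $T$ has perfect demographic parity if it is independent of a sensitive attribute $S$. Zamani, Rodríguez-Gálvez and Skoglund let the mechanism observe $(S,X,T)$ and measured compression either by the rate $I(X;Y)$ or by the irrelevant information $I(X;Y|S,T)$. We show that these measures conflict. For a task with $k$ labels, their lower bounds on the utility $I(Y;T)$ can be met, to any fixed accuracy, with $O(\log k)$ output bits. We construct finite sources on which their upper bound $H(T|S)$ is close to $\log k$ in ratio and is attained at rate zero, but even six bits of utility at that rate require $k^{\Omega(1)}$ irrelevant bits. For $\log k\le R\le k$, limiting the length or the irrelevant information to $R$ bits costs at most $\log(k/R)+6$ bits of utility. On some source it costs at least $\log(k/R)-12$ bits at all rates up to $1/(k\lceil\ln k\rceil)$. At rate zero, the worst-case cost of an $M$-letter output equals the channel degrading cost exactly. At every fixed positive rate, some sources with $O(1/\delta)$ labels require $\Omega(1/\delta)$ bits to come within $\delta$ of the optimum, whereas $O(\log(1/\delta))$ bits suffice without the rate constraint.

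## I. Introduction

An agent holds data $X$, a task variable $T$ and a sensitive attribute or secret $S$. It releases a representation $Y$ that should be informative about $T$ and independent of $S$. Zamani, Rodríguez-Gálvez and Skoglund [1] also require $Y$ to be compressed, in one of two senses:

1. The *rate* $I(X;Y)$ is small.
2. The *irrelevant information* $I(X;Y|S,T)$ is small.

For the first requirement, they bound the optimal utility from below using the Functional Representation Lemma (FRL) and its strong version (SFRL), and from above by $H(T|S)$. These bounds can be far apart. We ask how much of the gap can be closed by a representation that is short, or that is compressed in both senses.

The worst-case answer at rate zero is almost none of it. On the sources we construct, the upper bound of [1] is the true optimum. Yet any representation that gains more than a few bits must be exponentially longer than the task label itself.

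### A. Prior work on fairness mechanism design

Fair representations go back to Zemel et al. [2]. Irrelevant information as a measure of compression comes from the Conditional Fairness Bottleneck [3]. The achievability bounds of [1] were extended to a bounded parity gap in [4], and point-wise parity constraints were studied in [5]. We know of no earlier lower bound on the length or irrelevant information needed to approach the rate-constrained optimum of [1].

### B. Prior work on privacy mechanism design and quantization

Perfect privacy under a rate constraint is studied in [6], [7] for mechanisms that observe only $X$. There the rate bounds the irrelevant information, so our question does not arise. Mechanisms with direct access to the secret, and a single privacy constraint, are studied in [8]–[10].

At rate zero, $Y$ must be independent of $S$ and of $X$ separately. This is the constraint of perfect sample privacy [11]. That work bounds from below the number of outputs in the extreme-point solution of a linear program, but does not quantify the utility lost with fewer outputs.

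The worst-case information loss from quantizing a channel output is called the degrading cost. Its power law for a fixed input alphabet is due to Tal [12] and to Kartowsky and Tal [13]. Large alphabets are treated in [14], [15].

### C. Contributions

Theorem 1 gives an explicit source and a converse that ties together utility, rate and length. Theorem 2 determines the worst-case cost of an $R$-bit budget up to an additive constant, for $\log k\le R\le k$ and rates at most $1/(k\lceil\ln k\rceil)$. Theorem 3 identifies the zero-rate cost of a bounded output alphabet with the degrading cost. Theorem 4 extends the exponential separation to every fixed rate, at accuracy of order $1/k$. In all our constructions, the alphabets of $S$ and $X$ are finite but large.

We borrow several ideas. The sources use a carrier that exchanges letters with a random string and preserves its law, in the spirit of the box–ball system [16] and Burke's theorem [17]. One step of the converse is a form of the random access code bound [18]. The achievability proofs use standard sampling arguments, as in Newman's theorem [19] and divergence covering [15].

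## II. System Model and Problem Formulation

All alphabets are finite, $\log$ has base 2, information is measured in bits, and $[n]=\{1,\dots,n\}$. A *source* is a law $P=P_{S,X,T}$, and the values of $T$ are its *labels*. A representation is the output of a mechanism $P_{Y|S,X,T}$. It is *fair* if $I(Y;S)=0$, and its *length* is $\log|\mathcal Y|$. Problem 1 of [1] is

$$g^r(P)=\sup\{I(Y;T):\ Y\text{ fair},\ I(X;Y)\le r\}.\tag{1}$$

By [1, Theorem 1], $g^r\le H(T|S)$. For $r\le H(X|S)$ and $\alpha=r/H(X|S)$, the same theorem gives the lower bounds

$$\begin{aligned}
L_1^r&=H(T)-H(S,X)+r,\\
L_2&=H(T|S,X)-\log(I(S,X;T)+1)-4,\\
L_3^r&=H(T|S,X)+r-\alpha H(S,X|T)-4\\
&\quad-\log\big((1-\alpha)I(S,X;T)+\alpha\min\{H(T),H(S,X)\}+1\big).
\end{aligned}$$

For larger $r$, its lower bounds are $L_2$ and $H(T)-H(S)$. We study two restrictions of (1).

*1) Bounded irrelevant information:* $g^{r,R}(P)$ is the supremum in (1) under the added constraint $I(X;Y|S,T)\le R$.

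*2) Bounded length:* $g^r_M(P)$ is the supremum in (1) under the added constraint $|\mathcal Y|\le M$.

Both restrictions limit the total information $K(Y)=I(Y;S,X,T)$. Indeed, a fair $Y$ has $K(Y)=I(Y;T|S)+I(X;Y|S,T)$, so

$$I(X;Y|S,T)\le K(Y)\le\min\{H(Y),\ H(T|S)+I(X;Y|S,T)\}.\tag{2}$$

In particular, $g^r_{\lfloor 2^R\rfloor}\le g^{r,R}\le g^r$.

**Remark 1.** On its own, a constraint on irrelevant information costs nothing. Replacing $P_{Y|S,X,T}$ by $P_{Y|S,T}$ preserves the law of $(S,T,Y)$ and makes $I(X;Y|S,T)=0$. Problem 2 of [1] maximizes $I(Y;T|S)$ over fair $Y$ under this constraint alone. Applying the replacement to the FRL output shows that its value is $H(T|S)$ for every nonnegative budget.

## III. Main Results

All our converses use the following construction. Let $\mathcal Z$ be a finite set of letters and $A$ a random variable. To each value $a$, assign a set $\mathcal B_a\subseteq\mathcal Z$ of size $p|\mathcal Z|$, where $p>0$ does not depend on $a$.

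Draw a *carrier* $C_0$ uniformly from $\mathcal B_A$. Independently of $(A,C_0)$, draw a uniform string $V\in\mathcal Z^n$. For $j=1,\dots,n$, set

$$(X_j,C_j)=\begin{cases}(C_{j-1},V_j),&V_j\in\mathcal B_A,\\ (V_j,C_{j-1}),&V_j\notin\mathcal B_A.\end{cases}$$

Thus the carrier moves along the string and is swapped with each letter of $\mathcal B_A$ that it meets. The resulting string is $X$.

**Lemma 1.** *Each of $V$ and $X$ is uniform on $\mathcal Z^n$ and independent of $A$. Given $A$, the sequence $(C_j)$ is a stationary Markov chain that holds with probability $1-p$ and is otherwise redrawn uniformly from $\mathcal B_A$. For every function $\varphi$ on $\mathcal Z$,*

$$\varphi(C_{j-1})-\varphi(C_j)=\varphi(X_j)-\varphi(V_j).\tag{3}$$

*Proof.* Given $A=a$, the pair formed by the carrier and the string starts uniform on $\mathcal B_a\times\mathcal Z^n$. Each step is an involution of this set, so $(C_n,X)$ is also uniform on it. The other claims follow from the two cases of the rule. ∎

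The mechanism does not observe $A$. However, sampling $Y$ from $P_{A|S,X,T}$ gives $(S,X,T,Y)$ the law of $(S,X,T,A)$, so we may treat $A$ as a representation.

### A. A source on which the two measures conflict

Fix integers $d\ge1$ and $m\ge2$, and put

$$k=dm,\qquad b=m\lceil\ln m\rceil,\qquad n=db.$$

Let $\mathcal Z=[d]\times[m]$, let $A$ be uniform on $[m]^d$, and let $\mathcal B_A=\{(i,A_i):i\in[d]\}$. Then $p=1/m$ and $C_0=(G,A_G)$, where $G$ is uniform on $[d]$ and independent of $A$. The source is

$$T=C_0,\qquad S=(G,V),\qquad X=(X_1,\dots,X_n).\tag{4}$$

**Theorem 1.** *For the source (4), $T$ is uniform on $k$ labels and the following hold.*

*(a) For every $r\ge0$, $g^r=H(T|S)=\log m$. This utility is attained by a fair representation with zero rate and length $d\log m$. It is also attained by a fair representation with zero irrelevant information and length $\log m$.*

*(b) For every fair $Y$ and every $\ell\in[d]$,*

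$$I(Y;T)\le\log\big(1+\ell b\,I(X;Y)\big)+\frac{6K(Y)}{\ell}+5.\tag{5}$$

*Proof of (a).* The variable $A_G$ is uniform on $[m]$ and independent of $S$. Hence $H(T|S)=\log m$, and $Y=A_G$ is the second representation. The first is $Y=A$. It is independent of $(G,V)$ by construction and of $X$ by Lemma 1, and $I(A;T)=\log k-\log d=\log m$. ∎

*Sketch of proof of (b).* Appendix A gives the full argument. Put $N=\ell b$. Since $Y$ is independent of $V$ and has little information about $X$, identity (3) shows that $Y$ predicts the carriers $C_1,\dots,C_N$, on average, nearly as well as it predicts $C_0=T$. The difference gives the first term of (5). These carriers visit at least on the order of $\ell$ independent coordinates of $A$, so each bit of average prediction costs on the order of $\ell$ bits of $K(Y)$.

**Corollary 1.** *For the source (4), every fair $Y$ with rate at most $r$ and utility at least 7 satisfies*

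$$H(Y)\ge K(Y)\ge\frac16\min\Big\{d,\Big\lfloor\frac1{br}\Big\rfloor\Big\}.$$

*If $r=0$, utility at least 6 already implies $K(Y)\ge d/6$.*

*Proof.* If the minimum is positive, use it as $\ell$ in (5). For $r=0$, use $\ell=d$. ∎

**Example 1.** Let $d\ge2$ and $m=d^c$ for a fixed positive integer $c$. The zero-rate optimum is a fraction $c/(c+1)$ of $H(T)$. By Corollary 1 and (2), six bits of utility at rate zero require at least $k^{1/(c+1)}/6-\log k$ irrelevant bits.

**Example 2.** Let $m=256$, so that $b=1536$. The optimum is 8 bits, and an 8-bit output attains it when the rate is unconstrained. At rate zero, keeping six of these bits requires $H(Y)\ge k/1536$. This is within a factor $O(\log k)$ of the length of the entire record $(S,X,T)$.

### B. The worst-case cost of a short representation

**Theorem 2.** *Let $k\ge2$ and $\log k\le R\le k$.*

*(a) For every source with at most $k$ labels and every $r\ge0$,*

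$$g^{r,R}\ge g^r_{\lfloor2^R\rfloor}\ge g^r-\log\frac kR-6.$$

*(b) There is a source with at most $k$ labels such that, for every $r\ge0$,*

$$g^r_{\lfloor2^R\rfloor}\le g^{r,R}\le g^r-\log\frac kR+\log\big(1+rk\lceil\ln k\rceil\big)+11.$$

*Hence, for $r\le1/(k\lceil\ln k\rceil)$, the worst-case cost of either restriction lies between $\log(k/R)-12$ and $\log(k/R)+6$.*

*Proof.* Part (a) is proved in Appendix B. For (b), put $d=\lceil12R\rceil\le13R$ and $m=\lfloor k/d\rfloor$. If $m<2$, then $k<26R$ and the claim holds for any source.

Otherwise, use (4), which has $dm\le k$ labels. Since $m\ge k/(26R)$, we have $g^r\ge\log(k/R)-5$. By (2), every $Y$ admissible for $g^{r,R}$ has $K(Y)\le\log m+R\le2R$. Now (5) with $\ell=d$ gives $I(Y;T)\le\log(1+rk\lceil\ln k\rceil)+6$. ∎

For bounded length there is also an exact characterization. The degrading cost [12], [13] is

$$\mathrm{DC}(k,M)=\sup_{P_{A,T}:\,|\mathcal T|\le k}\Big[I(A;T)-\max_{T-A-Y,\ |\mathcal Y|\le M}I(Y;T)\Big].\tag{6}$$

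The quantizer in (6) does not observe $T$, whereas our mechanism does. At rate zero, this advantage disappears in the worst case.

**Theorem 3.** *For all integers $k\ge2$ and $M\ge1$, with $P$ ranging over sources with at most $k$ labels,*

$$\sup_P\big(g^0-g^0_M\big)=\sup_{P,\ r\ge0}\big(g^r-g^r_M\big)=\mathrm{DC}(k,M).$$

*Proof.* Passing a representation through a channel preserves fairness and does not increase the rate. Hence $g^r-g^r_M\le\mathrm{DC}(k,M)$.

For the converse, fix $P_{A,T}$ with labels in $[k]$. For fixed alphabets, the bracket in (6) is continuous in $P_{A,T}$. We may therefore assume that every $P(t|a)$ is a multiple of $1/q$ for some integer $q$. Apply the carrier construction with

$$\mathcal Z=[k]\times[q],\qquad\mathcal B_a=\{(t,i):i\le qP(t|a)\},\qquad p=1/k.$$

Let $S=V$, and let $T$ be the first coordinate of $C_0$. Then $(A,T)$ has the prescribed law, and Lemma 1 gives $g^0\ge I(A;T)$.

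Let $Y$ be fair, with zero rate and at most $M$ values. The pairs $(Y,X_j)$ and $(Y,V_j)$ have the same law. By (3), applied to indicator functions, the law of $(Y,C_j)$ does not depend on $j$.

Let $\nu$ be the empirical distribution of $C_1,\dots,C_n$, and let $\pi_A$ be the uniform distribution on $\mathcal B_A$. Draw $C'$ from $\pi_A$, independently of everything else given $A$. Then

$$\Pr(Y=y,C_0=z)-\Pr(Y=y,C'=z)=\mathbb E\big[\mathbf 1\{Y=y\}(\nu(z)-\pi_A(z))\big].$$

So the $\ell_1$ distance between these two laws is at most $\mathbb E\|\nu-\pi_A\|_1$. Given $A$ and $z\in\mathcal B_A$, the indicators of $C_i=z$ and $C_j=z$ have covariance at most $(1-p)^{|i-j|}/q$. Summing gives $\mathbb E\|\nu-\pi_A\|_2^2\le2k/n$. Since $|\mathcal B_A|=q$, the Cauchy–Schwarz inequality yields

$$\mathbb E\|\nu-\pi_A\|_1\le\sqrt{2kq/n}.$$

Let $T'$ be the first coordinate of $C'$. Mutual information is uniformly continuous on the laws on $[M]\times[k]$. Therefore $I(Y;T)\le I(Y;T')+o(1)$ as $n\to\infty$, uniformly in $Y$.

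Finally, $T'-A-Y$ is a Markov chain and $(A,T')\sim P_{A,T}$. Hence $I(Y;T')$ is at most the maximum in (6). Let $n\to\infty$ and take the supremum over $P_{A,T}$. ∎

**Remark 2.** Theorem 3 also holds with perfect equalized odds, $I(Y;S|T)=0$, in place of parity. This variant is proposed in [1, Remark 3]. Post-processing preserves equalized odds, which gives the upper bound. In the source just constructed, $S$ is independent of $(A,T)$. Thus $A$ satisfies equalized odds, and equalized odds implies parity, which gives the lower bound.

### C. Bounds at every positive rate

A source can make rate scarce by offering another profitable use for it. This carries the separation over to any fixed $r$.

**Theorem 4.** *Let $r\ge0$, let $d\ge1$ be an integer, and put $\delta=1/(3072d)$. There is a source with $256d+\lceil4^r\rceil$ labels on which every fair $Y$ with $I(X;Y)\le r$ and $I(Y;T)\ge g^r-\delta$ satisfies*

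$$H(Y)\ge d/6\qquad\text{and}\qquad I(X;Y|S,T)\ge d/12-4.$$

*Proof.* Toss an unbiased coin $Z$ and include its value in each of $S$, $X$ and $T$. If $Z=0$, the remaining components follow (4) with $m=256$. If $Z=1$, the rest of $S$ is constant, and the rest of both $X$ and $T$ is a single variable $U$, uniform on $\lceil4^r\rceil$ values.

We first show that $g^r\ge r+4$. Let $Y_0=A$, and let $Y_1$ be the output of an erasure channel with input $U$ and $I(Y_1;U)=2r$. When $Z=z$, generate $Y_z$ from the source and draw $Y_{1-z}$ independently from its marginal. The pair $(Y_0,Y_1)$ is fair, with rate $r$ and utility $r+4$.

Now let $Y$ be as in the statement. It is independent of $Z$, and given $Z=0$ it is a fair representation for (4). Denote its utility, rate and total information under this conditioning by $u_0$, $r_0$ and $K_0$. Put $u_1=I(Y;U|Z=1)$. Then

$$\frac{u_0+u_1}2=I(Y;T)\ge r+4-\delta,\qquad\frac{r_0+u_1}2=I(X;Y)\le r.$$

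Subtracting gives $u_0-r_0\ge8-2\delta$. Thus $u_0\ge7$. Since $u_0\le8$, we also have $r_0\le2\delta=1/(db)$. Corollary 1 gives $K_0\ge d/6$. Finally, $H(Y)=H(Y|Z=0)\ge K_0$, and (2) gives $I(X;Y|S,T)\ge(K_0-8)/2$. ∎

### D. Comparison and Discussion

The lower bounds of [1] do not need long representations. Let $h(U)$ be the supremum of $I(Y;T)$ over mechanisms $P_{Y|U,T}$ with $I(Y;U)=0$, and let $H_2$ be the binary entropy function.

**Proposition 1.** *Consider a source with at most $k$ labels, a rate $r\ge0$ and an integer $M\ge k$. Put $\epsilon=\frac12\sqrt{k/M}$ and $\alpha=\min\{1,r/H(X|S)\}$, with $\alpha=1$ if $H(X|S)=0$. Then*

$$g^r_{2M}\ge\Lambda-H_2(\epsilon)-\epsilon\log k,\qquad\text{where }\Lambda=(1-\alpha)h(S,X)+\alpha h(S).$$

*The quantity $\Lambda$ is at least each lower bound of [1, Theorem 1], and it equals $g^r$ when $r\ge H(X|S)$.*

The proof is in Appendix C. For $\delta\in(0,1)$, it follows that $O(\log(k/\delta))$ bits meet the bounds of [1] within $\delta$. The same length comes within $\delta$ of the optimum when the rate is unconstrained.

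Theorem 4, for fixed $r$, has $k=\Theta(1/\delta)$ and requires $\Omega(k)$ bits. The exponential increase is therefore caused by the rate constraint. It is also nearly the largest possible. By [13, Corollary 2], $\mathrm{DC}(k,M)=O(k^3M^{-2/(k-1)})$ for $M\ge2k$, so $O(k\log k)$ bits always suffice at this accuracy.

## IV. Conclusion

When the mechanism observes $(S,X,T)$, lowering the rate $I(X;Y)$ can force an exponential increase in both the length of a fair representation and its irrelevant information. On the source of Example 1 at rate zero, the upper bound of [1] is exact, while representations of length $O(\log k)$ have bounded utility. For rates up to $1/(k\lceil\ln k\rceil)$ and $\log k\le R\le k$, the worst-case cost of an $R$-bit budget is $\log(k/R)$ up to an additive constant.

Two questions remain open. The bounds of Theorem 2 do not match at much larger rates. Also, Theorem 4 uses an accuracy that tends to zero, and we do not know whether $k^{\Omega(1)}$ bits can be necessary when both the rate and the accuracy are fixed positive constants.

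## Appendix A

*Proof of Theorem 1(b).* We use the Donsker–Varadhan inequality in the following form. If $\ln\mathbb E\,e^{f(y,U)}\le c$ for every fixed $y$, then

$$\mathbb Ef(Y,U)\le I(Y;U)\ln2+c.\tag{7}$$

Put

$$r=I(X;Y),\qquad\beta=\lceil\ln m\rceil,\qquad N=\ell m\beta\le n,\qquad\rho=1+Nr,\qquad D=8\rho.$$

If $2\rho>m$, then $I(Y;T)\le\log m<\log\rho+1$ and (5) holds. We may therefore assume $2\rho\le m\le N$.

For each output $y$ of positive probability, define

$$\varphi_y(t)=\ln\Big(1+\frac{kP(t|y)}D\Big).$$

Since $Y$ is independent of $G$, we have $\sum_wP((i,w)|y)=1/d$ for every $i\in[d]$. Consequently,

$$0\le\varphi_y\le\ln(1+m/8)\le\beta,\qquad\frac1m\sum_{w=1}^me^{\varphi_y(i,w)}=1+\frac1D.\tag{8}$$

As $T$ is uniform,

$$I(Y;T)\ln2=\mathbb E\ln\big(kP(T|Y)\big)\le\ln D+\mathbb E\varphi_Y(C_0).\tag{9}$$

Let $\Psi_y=\frac1N\sum_{j=1}^N\varphi_y(C_j)$. We bound $\mathbb E\varphi_Y(C_0)-\mathbb E\Psi_Y$ using the rate, and $\mathbb E\Psi_Y$ using $K(Y)$.

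*Step 1: the rate.* Put $w_j=(N-j+1)/N\in(0,1]$. Summing (3) gives

$$\varphi_y(C_0)-\Psi_y=\sum_{j=1}^Nw_j\big(\varphi_y(X_j)-\varphi_y(V_j)\big).$$

Let $\bar\varphi_y$ be the average of $\varphi_y$ over $\mathcal Z$. Fairness gives $\mathbb E\varphi_Y(V_j)=\mathbb E\bar\varphi_Y$. Therefore

$$\mathbb E\varphi_Y(C_0)-\mathbb E\Psi_Y=\mathbb EF(Y,X),\qquad F(y,x)=\sum_{j=1}^Nw_j\big(\varphi_y(x_j)-\bar\varphi_y\big).$$

For $a\in[0,1]$ and $z\ge0$, comparing power series shows that $e^{az}\le1+az+a^2(e^z-1)$. With (8), this gives

$$\mathbb E\,e^{a\varphi_y(X_j)}\le\exp(a\bar\varphi_y+a^2/D)$$

for fixed $y$. The letters $X_j$ are independent, so $\ln\mathbb E\,e^{\theta F(y,X)}\le N\theta^2/D$ for $\theta\in(0,1]$. Applying (7) with $\theta=2\rho/N$, we obtain

$$\mathbb E\varphi_Y(C_0)-\mathbb E\Psi_Y\le\frac{r\ln2}\theta+\frac{N\theta}D\le\frac{\ln2}2+\frac14.\tag{10}$$

*Step 2: the total information.* Fix $y$ and write $\varphi=\varphi_y$. Until we apply (7), all expectations are under the law of the construction, without conditioning on $Y$. Put

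$$\mu=\frac1d\sum_{i=1}^d\varphi(i,A_i),\qquad\lambda=\frac1{2m\beta},\qquad\psi=1+\frac\varphi\beta\in[1,2].$$

We have $\lambda\varphi\le1/(2m)$. The inequality $e^x-1\le x/(1-x)$ for $0\le x<1$ gives $e^{\lambda\varphi}-1\le\varphi/((2m-1)\beta)$. Hence

$$e^{\lambda\varphi}\psi\le\psi+\frac{2\varphi}{(2m-1)\beta}\le1+\frac m{m-1}\cdot\frac\varphi\beta.$$

The transition rule in Lemma 1, with $p=1/m$, now yields

$$\begin{aligned}
\mathbb E\big[e^{\lambda\varphi(C_j)}\psi(C_j)\,\big|\,A,C_0,\dots,C_{j-1}\big]
&\le\psi(C_{j-1})+\frac\mu{(m-1)\beta}\\
&\le\psi(C_{j-1})\exp\Big(\frac\mu{(m-1)\beta}\Big).
\end{aligned}$$

Iterate this bound, using $\lambda N=\ell/2$, $\psi\ge1$ and $\mathbb E[\psi(C_0)|A]=1+\mu/\beta$. We get

$$\mathbb E\big[e^{\ell\Psi_y/2}\,\big|\,A\big]\le\Big(1+\frac\mu\beta\Big)\exp\Big(\frac{\ell m\mu}{m-1}\Big)\le e^{3\ell\mu}.$$

By concavity of the cube root, $\mathbb E[e^{\ell\Psi_y/6}|A]\le e^{\ell\mu}$. The coordinates $A_i$ are independent and $\ell\le d$. Jensen's inequality and (8) therefore give

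$$\mathbb E\,e^{\ell\Psi_y/6}\le\prod_{i=1}^d\big(\mathbb E\,e^{\varphi(i,A_i)}\big)^{\ell/d}=\Big(1+\frac1D\Big)^\ell\le e^{\ell/8}.$$

Both $\Psi_y$ and $(S,X,T)$ are functions of $(A,G,V)$, and $Y$ is generated from $(S,X,T)$. Thus $I(Y;A,G,V)=K(Y)$, and (7) gives

$$\mathbb E\Psi_Y\le\frac{6K(Y)\ln2}\ell+\frac34.\tag{11}$$

Combining (9)–(11) and dividing by $\ln2$,

$$I(Y;T)\le\log\rho+\frac{6K(Y)}\ell+3+\frac12+\frac1{\ln2}.$$

The constant is less than 5. ∎

## Appendix B

*Proof of Theorem 2(a).* Let $Y$ be admissible in (1), and take the label set to be $[k]$. For $s\in[k]$, draw $s$ independent labels from $P_{T|Y}(\cdot|Y)$ using fresh randomness. Release only their counts $Y'=(N_t)_{t\in[k]}$. Then $Y'$ is fair and has rate at most $r$.

Put $\gamma=\log(2ek/s)$ and $R_s=s\log(2ek/s)$. The number of possible outputs is $\binom{k+s-1}s\le2^{R_s}$. Using the predictor $Q(t)=N_t/(2s)+1/(2k)$, we have

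$$I(Y;T)-I(Y';T)\le\mathbb E\log\frac{P(T|Y)}{Q(T)}.$$

Condition on $(Y,T)=(y,t)$, and put $x=sP(t|y)$ and $z=\min\{x,1\}$. The count $N_t$ is binomial with mean $x$, so

$$\mathbb E\frac x{N_t+1}\le z,\qquad\Pr(N_t=0)\le e^{-x}\le1-\frac z2.$$

Also, $Q(t)\ge(N_t+1)/(4s)$ when $N_t\ge1$, and $Q(t)\ge2^{-\gamma}/(4s)$ when $N_t=0$. By Jensen's inequality, the conditional expected loss is at most

$$2+\log z+\gamma\Big(1-\frac z2\Big)\le\gamma-\log\gamma+2.1\le\log\frac k{R_s}+5.$$

The first inequality uses $\log v-v/2<0.1$ for $v>0$, with $v=\gamma z$.

It remains to choose $s$. If $R<R_1$, take $s=1$, which uses only $k\le2^R$ outputs. Otherwise, take the largest $s\in[k]$ with $R_s\le R$. Since $R_k>k\ge R$, we have $s<k$ and $R<R_{s+1}\le2R_s$. In both cases, the loss is at most $\log(k/R)+6$. ∎

## Appendix C

*Proof of Proposition 1.* Let $Y$ be independent of $U$, and sample $y_1,\dots,y_M$ independently from $P_Y$. For a fixed sample, let $\tilde Y$ be uniform on $[M]$ and independent of $U$, and draw $\tilde T$ from $P_{T|U,Y}(\cdot|U,y_{\tilde Y})$.

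Over the choice of sample, $P_{\tilde T|U}(t|u)$ has mean $P(t|u)$ and variance at most $P(t|u)/M$. The expected total variation distance between these conditional laws is therefore at most $\epsilon\le1/2$.

Generate $T$ from $(U,\tilde T)$ by a maximal coupling, so that $(U,T)$ has its prescribed law. This defines a mechanism $P_{\tilde Y|U,T}$ whose output is exactly independent of $U$. Moreover,

$$H(T|\tilde Y)\le\frac1M\sum_{j=1}^MH(T|Y=y_j)+H(T|\tilde T).$$

By Fano's inequality and concavity, some sample gives $I(\tilde Y;T)\ge I(Y;T)-H_2(\epsilon)-\epsilon\log k$.

Apply this construction to $U=(S,X)$ and to $U=S$. Use the two mechanisms with probabilities $1-\alpha$ and $\alpha$, and reveal which one was used. The first has rate zero. The second, like every fair representation, has rate at most $I(X;Y|S)\le H(X|S)$. The mixture thus has rate at most $r$ and at most $2M$ outputs, which proves the bound on $g^r_{2M}$. The same rate bound shows that $g^r=h(S)$ for $r\ge H(X|S)$.

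The FRL [8] supplies $Y$ independent of $U$ with $H(T|U,Y)=0$, so $h(U)\ge H(T)-H(U)$. Hence

$$\Lambda\ge H(T)-H(S,X)+\alpha H(X|S).$$

The right side is $L_1^r$ for $r\le H(X|S)$, and $H(T)-H(S)$ otherwise.

The SFRL [20, Theorem 1] gives $h(U)\ge H(T|U)-\log(I(U;T)+1)-4$. Hence $\Lambda\ge L_2+\alpha I(X;T|S)\ge L_2$. For $r\le H(X|S)$, we have

$$r-\alpha H(S,X|T)=\alpha\big(I(X;T|S)-H(S|T)\big).$$

Together with $I(S,X;T)\le\min\{H(T),H(S,X)\}$, this gives $\Lambda\ge L_3^r$. ∎

## References

[1] A. Zamani, B. Rodríguez-Gálvez, and M. Skoglund, "On information theoretic fairness: Compressed representations with perfect demographic parity," arXiv:2408.13168, 2024.

[2] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, and C. Dwork, "Learning fair representations," in *Proc. ICML*, 2013.

[3] B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund, "A variational approach to privacy and fairness," in *Proc. IEEE ITW*, 2021.

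[4] A. Zamani, A. Changizi, R. Thobaben, and M. Skoglund, "Information-theoretic fairness with a bounded statistical parity constraint," arXiv:2508.12847, 2025.

[5] A. Zamani, A. Özgür, and M. Skoglund, "On information theoretic fairness with a bounded point-wise statistical parity constraint: An information geometric approach," arXiv:2511.22683, 2025.

[6] S. Sreekumar and D. Gündüz, "Optimal privacy-utility trade-off under a rate constraint," in *Proc. IEEE ISIT*, 2019.

[7] J. Zhong, M. Assaad, and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003, 2026.

[8] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[9] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, 2024.

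[10] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[11] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[12] I. Tal, "On the construction of polar codes for channels with moderate input alphabet sizes," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[13] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1701.02119 and arXiv:1703.04923, 2017. Corollary numbering follows the former.

[14] A. Adler, J. Tang, and Y. Polyanskiy, "Efficient representation of large-alphabet probability distributions," arXiv:2205.03752, 2022.

[15] J. Tang, "Divergence covering," Ph.D. thesis, Massachusetts Institute of Technology.

[16] D. Takahashi and J. Matsukidaira, "Box and ball system with a carrier and ultradiscrete modified KdV equation," *J. Phys. A*, vol. 30, 1997.

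[17] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, no. 6, 1956.

[18] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, vol. 49, no. 4, 2002.

[19] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, no. 2, 1991.

[20] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.
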